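# Worst-case Bounds for Caching under Coarse Billing: The Optimal Competitive Ratio Tends to 2.378

Claude

*Autonomous unpublished manuscript*

## Abstract

When cache storage is billed continuously, each object can be managed separately by a timer and a request counter. In this paper, we consider a content provider that instead pays for its peak occupancy in each billing period of length $\Delta$, plus a cost $R$ per unit of data missed. For partially cacheable objects and an oblivious adversary, we (i) show that every policy that treats objects separately has competitive ratio $\Omega(\sqrt{\Delta/R})$, (ii) give a policy with ratio below 2.456 for every $\Delta$, through a reduction that applies to any monotone proportional tariff, and (iii) prove that as $\Delta/R\to\infty$ the optimal ratio tends to the constant $\rho^*\approx2.378$ defined by
$$\int_0^{1/\rho^*}\frac{dv}{1-v+v\ln v}=1.$$
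With randomization, the upper bounds carry over to whole objects of bounded size, up to a factor $1+\varepsilon$ and an additive term per period. In particular, $\rho^*$ is the exact randomized competitive ratio, over all integer slot prices, of paging with purchasable slots. The known deterministic ratio for that problem is 3.146.

**Keywords:** Caching, Worst-case bounds, Billing granularity, Capacity provisioning

## 1 Introduction

A content provider that rents its cache from a cloud operator must decide both what to store and how much storage to pay for. Carlsson and Eager [1] studied this problem under full elasticity, where storage is charged only while it is in use. The total cost is then a sum over objects. They showed that a Time-to-Live (TTL) rule with *cache on $M^{th}$ request* insertion is $(M+1)$-competitive, however large the cache becomes. A randomized TTL achieves $e/(e-1)$ in the same model [3].

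As they point out, real accounting has a granularity, and their model is most accurate when that granularity is fine. Capacity rented by the hour or the month is paid for even if it is used briefly. Two objects that are popular at different times can then share the same paid capacity, so the cost no longer separates over objects. Does a constant competitive ratio survive, and if so, what is it?

We answer this question for a provider billed by its peak occupancy in each period. Let $P=\Delta/R$ be the price of one unit of capacity for one period, measured in misses. Let $\rho(P)$ be the optimal competitive ratio when objects may be partially cached and miss costs are proportional to size. Our main result is that
$$\rho^*-O(P^{-1/2})\;\le\;\rho(P)\;\le\;\min\left\{\rho^*\,\frac{\lceil P\rceil+1}{P},\;2.456\right\}.\tag{1}$$
In contrast, for $P>1$ no policy that treats objects separately has a ratio below $0.4\sqrt P$. This includes every cache on $M^{th}$ request policy, however it is tuned.

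The policy that attains $\rho^*$ in the limit applies the idea of waiting for an $M^{th}$ request to the capacity rather than to individual objects. We call it *provision on $M^{th}$*. The bound 2.456 comes from a second policy, which also allows arbitrary miss costs. It turns any deterministic capacity planning algorithm, for any monotone proportional tariff, into a caching policy, losing a factor of at most $e/(e-1)$.

A single period with unit-size objects is essentially the problem of paging with purchasable slots. Csirik et al. [2] showed that its optimal deterministic ratio is $3.146\ldots$, the root above 1 of $\lambda=2+\ln\lambda$. We prove that its optimal randomized ratio, over all integer slot prices, is exactly $\rho^*$.

Sections 2 and 3 define the model and the policies. Section 4 derives their worst-case bounds, and Section 5 uses Poisson requests to prove the lower bound in (1). Section 6 treats whole objects. Section 7 discusses related work, and Section 8 concludes.

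## 2 System Model

Object $i$ has size $w_i>0$, and the catalog is unlimited. At time $t$ the cache holds a fraction $x_i(t)\in[0,1]$ of object $i$, initially zero. This fraction may be lowered at any time, but raised only when $i$ is requested. A request for $i$ costs $Rw_i$ times the fraction that is missing when it arrives.

The *occupancy* $X(t)=\sum_iw_ix_i(t)$ is measured after all changes at time $t$. Thus, as in [1], a missed object can be delivered without being stored. A *whole-object* policy keeps every $x_i$ in $\{0,1\}$.

Time consists of an arbitrary finite number of periods $[j\Delta,(j+1)\Delta)$. The bill for a period is $\Delta$ times its peak occupancy. There are finitely many requests, at distinct times that are not period boundaries. Dividing all costs by $R$, we take the miss cost to be 1 and the price of peak occupancy to be $P=\Delta/R$, both per unit of size.

Let $\mathrm{OPT}$ be the least total cost of an offline schedule. A possibly randomized online policy is *$\rho$-competitive* if its expected cost is at most $\rho\,\mathrm{OPT}+b$ on every request sequence fixed in advance, where $b$ does not depend on the sequence. The infimum of the achievable ratios is $\rho(P)$.

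Throughout, we write
$$B(v)=1-v+v\ln v,\qquad \Lambda=1/\rho^*,\qquad\text{so that}\quad\int_0^\Lambda\frac{dv}{B(v)}=1.\tag{2}$$
The function $B$ is convex and decreases from $B(0)=1$ to $B(1)=0$.

## 3 Caching policies

We consider three classes of policies.

**Object-wise.** The expected stored fraction of an object, at each time, depends only on its identity and its own request times. This class contains all the insertion policies of [1] and their randomized variants.

**Provision on $M^{th}$.** This policy empties the cache at each period boundary and treats each period separately. Number the requests of the period $1,\dots,T$. Let $D(s,t)$ be the total size of the distinct objects among requests $s+1,\dots,t$. Set $\Phi_t(0)=0$, and for $M\ge1$ define
$$\Phi_t(M)=\max_{0=c_0\le c_1\le\dots\le c_M=t}\ \sum_{j=1}^MD(c_{j-1},c_j),\qquad h_t(M)=\Phi_t(M)-\Phi_t(M-1).$$
These values can be computed online by dynamic programming.

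The quantity $h_t(M)$ is a request counter that accounts for sharing. If $n$ unit-size objects are requested in round-robin order, then after a whole number of rounds $h_t(M)$ equals $n$ if each has had at least $M$ requests, and 0 otherwise. If they are instead active one after another, then $h_t(M)\le1$ for $M\ge2$.

Let $N=\lceil P\rceil+1$. The parameters are weights $\beta_M\ge0$ and thresholds $\theta_M>0$, for $1\le M\le N$, with
$$\sum_M\beta_M(1-e^{-\theta_M})=1.\tag{3}$$
They define a capacity and a retention profile:
$$k_t=\sum_M\beta_Mh_t(M),\qquad p(a)=\sum_M\beta_M\left(1-e^{a-\theta_M}\right)^+.$$
The profile is continuous, nonincreasing and eventually zero, and $p(0)=1$.

The policy maintains a *virtual clock*. The *age* $a_i$ of an object is the clock advance since its latest request in the period, and is infinite if there is none. After serving request $t$, the policy:

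1. sets the age of the requested object to zero;
2. advances the clock by the least amount that makes $\sum_iw_ip(a_i)\le k_t$;
3. stores the fraction $p(a_i)$ of each object $i$.

**Planner-driven.** This policy also uses a virtual clock, but takes its capacity from an algorithm that sees only aggregate demands. It carries content across periods. We give the details in Section 4.4.

## 4 Worst case bounds

### 4.1 Offline optimal lower bound

**Lemma 4.1.** *A schedule with peak occupancy $K$ and miss cost $m$ in a period satisfies $\Phi_T(M)\le m+MK$. If it starts the period empty, then $\Phi_T(M)\le m+(M-1)K$.*

*Proof.* Split the requests into $M$ consecutive segments. Just before a nonempty segment begins, the occupancy is at most $K$. No stored fraction rises until its object is requested. The miss cost of the segment is therefore at least its $D$-value minus $K$. If the cache starts empty, nothing is subtracted for the first nonempty segment. Summing over the segments gives the claim. ∎

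**Lemma 4.2.** *For $M\ge1$ and $0\le s\le t$:*

*(a) $\Phi_t(M)\ge\Phi_s(M)-h_s(M)+D(s,t)$;*

*(b) $0\le h_s(M)\le h_t(M)$.*

*Proof.* Part (a) says that $\Phi_t(M)\ge\Phi_s(M-1)+D(s,t)$. This is immediate for $M=1$, and follows by appending a segment for $M\ge2$.

For (b), we have $h_0(M)=0$, so it suffices to prove monotonicity. This is clear for $M=1$. For $M\ge2$, let $c_0,\dots,c_M$ attain $\Phi_s(M)$, and let $d_0,\dots,d_{M-1}$ attain $\Phi_t(M-1)$. Since $c_M\le d_{M-1}$, there is a least $i\ge1$ with $c_{i+1}\le d_i$. Then $d_{i-1}\le c_i\le c_{i+1}\le d_i$.

Consider the sets of objects requested in $(c_i,d_i]$ and in $(d_{i-1},c_{i+1}]$. Their union is the set requested in $(d_{i-1},d_i]$, and their intersection contains the set requested in $(c_i,c_{i+1}]$. Hence
$$D(c_i,d_i)+D(d_{i-1},c_{i+1})\ge D(d_{i-1},d_i)+D(c_i,c_{i+1}).$$
Now $c_0,\dots,c_i,d_i,\dots,d_{M-1}$ splits the first $t$ requests into $M$ segments, and $d_0,\dots,d_{i-1},c_{i+1},\dots,c_M$ splits the first $s$ into $M-1$ segments. It follows that
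$$\Phi_t(M)+\Phi_s(M-1)\ge\Phi_s(M)+\Phi_t(M-1),$$
which is (b). ∎

### 4.2 Object-wise policies

An object-wise policy cannot tell whether objects are active together or in turn.

**Theorem 4.3.** *If $P>1$ and an object-wise policy is $\rho$-competitive, then $\rho\ge0.4\sqrt P$.*

*Proof.* Let $M=\lceil\sqrt P\rceil$. Take $n$ disjoint windows in the first period, each divided into $M$ rounds, and $n^2$ unit-size objects $(i,j)$. Whenever object $(i,j)$ appears in a sequence, it is requested once inside each round of window $j$, at fixed times. Let $q$ be the expected stored fraction, averaged over the objects and over the $M-1$ boundaries between rounds in each object's window.

First choose $j$ uniformly and request the objects $(i,j)$ for all $i$. The expected bill is at least $Pnq$, while never caching costs $nM$. Thus $Pnq\le\rho nM+b$.

Next choose $i$ uniformly and request the objects $(i,j)$ for all $j$. The expected miss cost is at least $nM(1-q)$, while a schedule with one slot costs $n+P$. Thus $nM(1-q)\le\rho(n+P)+b$.

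Eliminating $q$ and letting $n\to\infty$ gives $1\le\rho(M/P+1/M)$. Since $1\le M/\sqrt P\le2$, the right side is at most $2.5\rho/\sqrt P$. ∎

### 4.3 Provision on $M^{th}$

We first bound the miss cost for arbitrary parameters, and then choose the parameters.

**Lemma 4.4.** *The miss cost $m$ of provision on $M^{th}$ in a period satisfies*
$$m\le\sum_M\beta_M\theta_M\Phi_T(M).$$

*Proof.* Almost everywhere, $p(a)-p'(a)=\sum_M\beta_M\mathbf 1\{a<\theta_M\}$. Therefore
$$1-p(a)+\int_0^ap=\sum_M\beta_M\min(a,\theta_M),\tag{4}$$
and this also holds for $a=\infty$.

Let $\tau_t$ be the clock after request $t$ has been processed, with $\tau_0=0$. Put $\delta_t=\tau_t-\tau_{t-1}$, and let $w(t)$ be the size of the object in request $t$. If the next request for that object is $t'$, define its *gap* as $g_t=\tau_{t'-1}-\tau_{t-1}$. If the period has no such request, put $g_t=\infty$.

Charge each miss to the preceding request for the same object, and charge the object's first miss to its last request. This gives
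$$m=\sum_tw(t)(1-p(g_t)).$$
While the clock moves from $\tau_{t-1}$ to $\tau_t$, we have $\sum_iw_ip(a_i)\ge k_t$. Integrating over the clock gives
$$\sum_tk_t\delta_t\le\sum_tw(t)\int_0^{g_t}p.$$
Adding these two relations and using (4), we obtain
$$m+\sum_tk_t\delta_t\le\sum_M\beta_M\sum_tw(t)\min(g_t,\theta_M).\tag{5}$$

Fix $M$. Choose $U$ uniformly in $[0,\theta_M)$ and place ticks at the clock values $U,U+\theta_M,U+2\theta_M,\dots$. For each tick in $[\tau_{t-1},\tau_t)$, cut the sequence after request $t$. Let the cuts, with multiplicity, be $c_1\le\dots\le c_r$, and set $c_0=0$ and $c_{r+1}=T$. Summing Lemma 4.2(a) over the segments gives
$$\sum_{j=0}^rD(c_j,c_{j+1})\le\Phi_T(M)+\sum_{j=1}^rh_{c_j}(M).$$

The left side is the total size of the requests that are the last for their object in their segment. A request with $g_t=\infty$ always has this property. Any other request has it exactly when a tick falls in $[\tau_{t-1},\tau_{t'-1})$, which has probability $\min(1,g_t/\theta_M)$. On the right side, the expected number of cuts after request $t$ is $\delta_t/\theta_M$. Taking expectations and multiplying by $\theta_M$ yields
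$$\sum_tw(t)\min(g_t,\theta_M)\le\theta_M\Phi_T(M)+\sum_th_t(M)\delta_t.$$

Substitute this into (5). Since $k_t=\sum_M\beta_Mh_t(M)$, the terms containing $\delta_t$ cancel. ∎

**Lemma 4.5.** *For every $P>0$ there are a number $\rho_P<\rho^*$ and parameters satisfying (3) such that*
$$P\beta_M+\sum_{l=M}^N\beta_l\theta_l\le\rho_P\qquad(1\le M\le N).\tag{6}$$

*Proof.* We have $\int_0^{1/2}B=\frac5{16}-\frac{\ln2}{8}<\frac14$. By the Cauchy–Schwarz inequality, $\int_0^{1/2}dv/B>1$, so $\Lambda<1/2$. Choose $v_0\in(\Lambda,1/2)$ close enough to $\Lambda$ that
$$P\int_0^{v_0}\frac{dv}{B(v)}<P+0.06,\tag{7}$$
and put $\rho_P=1/v_0$. As long as $v_i>0$, define $v_{i+1}=v_i-B(v_i)/P$.

We claim that $v_J\le0$ for some $J\le N$. Suppose not, and let $z_i=\ln\big(B(v_{i+1})/B(v_i)\big)>0$. Since $B$ lies below its chord on $[v_{i+1},v_i]$,
$$P\int_{v_{i+1}}^{v_i}\frac{dv}{B(v)}\ge\int_0^1\frac{dy}{1+y(e^{z_i}-1)}=\frac{z_i}{e^{z_i}-1}\ge1-\frac{z_i}2.$$
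Moreover, $\sum_{i<N}z_i\le-\ln B(1/2)<1.88$. The left side of (7) therefore exceeds $N-0.94\ge P+0.06$, a contradiction.

Let $E_0=\rho_P$. For $0\le i<J$, define
$$\theta_{N-i}=-\ln v_i,\qquad E_{i+1}=\frac{PE_i}{P+\theta_{N-i}},\qquad\beta_{N-i}=\frac{E_{i+1}}P.$$
Set any remaining weights to zero, with arbitrary thresholds. Then $\beta_{N-i}\theta_{N-i}=E_i-E_{i+1}$. Hence the left side of (6) equals $\rho_P$ for $M>N-J$, and equals $\rho_P-E_J$ otherwise.

Since $B(v_i)=1-v_i-\theta_{N-i}v_i$, we also have
$$E_iv_i-E_{i+1}v_{i+1}=\frac{E_{i+1}}P\big(\theta_{N-i}v_i+B(v_i)\big)=\beta_{N-i}\left(1-e^{-\theta_{N-i}}\right).$$
The sum in (3) therefore equals $1-E_Jv_J\ge1$. Dividing all weights by this sum gives (3) and preserves (6). ∎

**Theorem 4.6.** *With the parameters of Lemma 4.5, provision on $M^{th}$ costs at most*
$$\rho_P\,\frac{\lceil P\rceil+1}{P}\,\mathrm{OPT}$$
*on every request sequence. If there is a single period and $P$ is an integer, it costs at most $\rho_P\,\mathrm{OPT}$. In both cases $\rho_P<\rho^*$.*

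*Proof.* By Lemma 4.2(b), the peak occupancy in a period is at most $k_T$. Use Lemma 4.4, the identity $\Phi_T(l)=\sum_{M\le l}h_T(M)$, and (6). The cost of the period is at most
$$\sum_Mh_T(M)\Big(P\beta_M+\sum_{l\ge M}\beta_l\theta_l\Big)\le\rho_P\Phi_T(N).$$

Let an offline schedule have peak $K$ and miss cost $m$ in this period. By Lemma 4.1,
$$\Phi_T(N)\le m+NK\le\frac NP(m+PK).$$
Summing over the periods proves the first claim. For a single period and integer $P$, the cache starts empty and $N-1=P$, so $\Phi_T(N)\le m+PK$. ∎

### 4.4 Planner-driven policies

Theorem 4.6 is weak for short periods. We next obtain a bound that is uniform in $\Delta$, in a more general setting.

Object $i$ may now have its own miss cost $R_i>0$ per unit of size. The storage bill is any nonnegative function $\Psi$ of the occupancy profile that is monotone and satisfies $\Psi(aX)\le a\Psi(X)$ for $a\ge1$. This covers proportional tariffs and volume discounts.

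In the *planning problem* for $\Psi$, demands $(n,\ell)$ with a level $n$ and a weight $\ell$ arrive over time, possibly several at one instant. An online *planner* maintains a real-valued capacity $\kappa$, which it changes finitely often. At any instant it makes its decreases first, and it may then raise $\kappa$ in response to each demand. It pays $\Psi(\kappa)$ plus the *shortfall*
$$S=\sum\ell\,(n-\kappa)^+,$$
where each term uses the capacity just after the response. Let $\mathrm{OPT}_{\rm plan}$ be the offline optimum for the same demands.

Given a planner and parameters $\theta,\varepsilon>0$, put
$$\gamma=\frac\theta{1-e^{-\theta}},\qquad\pi(u)=\frac{\left(1-e^{\theta(u-1)}\right)^+}{1-e^{-\theta}}.$$
The planner-driven policy stores the fraction $\pi(a_i/R_i)$ of object $i$. Here $a_i$ is the clock advance since the object's latest request, regardless of period boundaries. Call $i$ *active* if $a_i<R_i$, and let $n$ be the total size of the active objects.

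Whenever a request or a capacity decrease makes the occupancy exceed $\gamma\kappa/\theta$, the policy starts a *run*. It repeats the following steps, at that instant, until the excess is gone.

1. Give the planner the demand $(n,\ell)$. Here $\ell$ is the smaller of $\delta$ and the clock advance at which the next object becomes inactive.
2. Advance the clock by $\ell$, stopping early, possibly at once, if the occupancy is at most $\gamma\kappa/\theta$.

In the $j$-th run we take $\delta=\varepsilon2^{-j}/n_0$, where $n_0$ is the value of $n$ when the run starts. Each run is finite, and only its last step can stop early. Thus the weights not matched by a clock advance, multiplied by their levels, total at most $\varepsilon$.

**Theorem 4.7.** *Suppose that a deterministic planner satisfies $\Psi(\kappa)+\theta S\le c\,\mathrm{OPT}_{\rm plan}$ on every demand sequence, where $c\ge\theta$. Then, for arbitrary sizes and miss costs, the planner-driven policy costs at most*
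$$\frac c{1-e^{-\theta}}\,(\mathrm{OPT}+\varepsilon).$$
*In particular, with $\theta=1$, a planner with ratio $c$ and no additive term gives a caching ratio of $c\,e/(e-1)$.*

*Proof.* Let $V=\sum_iw_iR_i\pi(a_i/R_i)$, and let $Z$ be the final value of $\sum_iw_i(R_i-a_i)^+$.

Each request raises $V$ by exactly its miss cost. On $[0,1)$ we have $-\pi'=\gamma-\theta\pi$. While the clock advances, $V$ therefore falls at rate $\gamma n-\theta X\le\gamma(n-\kappa)$. The final value of $V$ is at most $\gamma Z$, since $\pi(u)\le\gamma(1-u)^+$. Hence the miss cost is at most $\gamma S+\gamma Z$.

The bill is at most $(\gamma/\theta)\Psi(\kappa)$. Since $c\ge\theta$, the total cost is at most
$$\frac{c\gamma}\theta\,(\mathrm{OPT}_{\rm plan}+Z).\tag{8}$$

Now take any offline caching schedule, with fractions $x_i$, and use its occupancy as an offline capacity. At each demand, the unserved level is at most $\sum_{i\text{ active}}w_i(1-x_i)$. At a loss of at most $\varepsilon$, replace each weight $\ell$ by the clock advance that followed it.

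Between consecutive requests for $i$, the object is active for at most $R_i$ clock units. Throughout this time, $1-x_i$ is at most the fraction missed at the second request. The contribution to the shortfall is thus at most the cost of that miss.

After its last request, the object contributes at most $w_iR_i-w_i(R_i-a_i)^+$, where $a_i$ is its final age. Its first request costs $w_iR_i$ and has not yet been charged. It follows that $\mathrm{OPT}_{\rm plan}\le\mathrm{OPT}-Z+\varepsilon$. Substitution into (8) completes the proof. ∎

**Corollary 4.8.** *Under peak billing there is a policy with competitive ratio below 2.456, for every period length and for arbitrary sizes and miss costs.*

*Proof.* For $y\ge0$, let $s_y$ be the total weight of the demands so far in the current period whose level exceeds $y$. The planner sets
$$\kappa=\int_0^\infty W(s_y)\,dy,\qquad W(s)=\frac{e^{\theta\min(s,P)/P}-1}{e^\theta-1}.$$
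Differentiation shows that $PW(s)+\theta\int_0^s(1-W)=\gamma\min(s,P)$.

We have $(n-\kappa)^+\le\int_0^n(1-W(s_y))\,dy$, and $W$ is nondecreasing. In each period, the bill plus $\theta$ times the shortfall is therefore at most $\gamma\int_0^\infty\min(s_y,P)\,dy$, evaluated at the end of the period.

An offline planner with peak $K$ pays at least $PK+\int_K^\infty s_y\,dy$, which is at least $\int_0^\infty\min(s_y,P)\,dy$. So Theorem 4.7 applies with $c=\gamma$. The resulting ratio is $\theta/(1-e^{-\theta})^2$, which is below 2.456 at $\theta=5/4$. ∎

## 5 Poisson requests: Offline bound and online lower bound

### 5.1 Offline bound

As in [1], the offline schedule keeps an object when its next request is near. Here it must also control its peak occupancy.

**Lemma 5.1.** *Let $n$ unit-size objects receive independent homogeneous Poisson requests during an interval, with $L$ expected requests each. For $v\in[0,1)$ and $\eta>0$, there is a whole-object offline schedule that starts and ends empty, has occupancy at most $n(B(v)+\eta)+1$, and has expected miss cost at most*
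$$n+nL\left(v+\frac1{\eta^2n}\right).$$

*Proof.* For $v=0$, keep every requested object until the interval ends. Otherwise, scale the rates to 1 and extend the processes to the whole line. Call a gap between consecutive requests for an object *short* if its length is at most $\theta=-\ln v$.

The gap containing a fixed time has the law of a sum of two independent exponential variables. It is therefore short with probability $1-e^{-\theta}(1+\theta)=B(v)$, independently across objects.

At a request, keep the object until its next request if all of the following hold:

- the gap is short;
- the gap ends within the interval;
- at most $n(B(v)+\eta)$ other objects are currently in short gaps.

This gives the occupancy bound. Apart from the first miss of each object, every miss follows a request at which the first or third condition failed. The first fails with probability $v$. By independence and Chebyshev's inequality, the third fails with probability at most $1/(\eta^2n)$. ∎

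### 5.2 Online lower bound

We let the set of popular objects grow geometrically and stop at a random time. The stopping probability is chosen so that, in expectation, capacity cannot save an online policy more than it costs.

**Theorem 5.2.** *Every $\rho$-competitive policy, randomized or not, satisfies*
$$\rho\ge\frac r{r+1}\cdot\frac1{\Lambda+2/r+r/P}\qquad\text{for every integer }r\ge2.$$
*This holds even with one period, unit-size objects, and a whole-object offline schedule. In particular, $\rho(P)\ge\rho^*-O(P^{-1/2})$.*

*Proof.* Put $q=1-1/r$, $J=r^2$ and $L=P/r$. Let $n$ be a multiple of $(r-1)^J$. Divide the first period into $J$ stages. In stage $j$, a fresh set of $n_j=nq^{-(j-1)}$ objects receives Poisson requests, with $L$ expected requests each. After each stage $j<J$, the sequence independently stops with probability $1/r$. Let $F$ be the final stage.

*Online cost.* Condition on stage $j$ being reached, and let $K_j$ be the expected peak occupancy up to its end. Poisson requests are independent of the past, so the expected miss cost of this stage is at least $L(n_j-K_j)$.

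Stage $j$ is reached with probability $q^{j-1}$, and it is final with probability at least $q^{j-1}/r$. The expected total cost is therefore at least
$$\sum_{j=1}^Jq^{j-1}\Big(L(n_j-K_j)+\frac PrK_j\Big)=JLn=Pnr.\tag{9}$$

*Offline cost.* For $u\in(0,1]$, define $v(u)\in[0,\Lambda]$ by
$$B(v(u))=\min\{1,B(\Lambda)/u\}.$$
This function is nondecreasing. For $0<y<\Lambda$, we have $v(u)>y$ exactly when $u>B(\Lambda)/B(y)$. By (2),
$$\int_0^1v(u)\,du=\int_0^\Lambda\left(1-\frac{B(\Lambda)}{B(y)}\right)dy=\Lambda-B(\Lambda).$$
The partition of $(0,1]$ by the points $q^i$ has mesh $1/r$. Since $v$ is monotone with values in $[0,1]$, its upper Riemann sum satisfies
$$\frac1r\sum_{i\ge0}q^iv(q^i)\le\Lambda-B(\Lambda)+\frac1r.\tag{10}$$

Condition on $F$. Stage $F-i$ has $n_Fq^i$ objects. Apply Lemma 5.1 to it with $v=v(q^i)$ and $\eta=1/r$. In every stage, the occupancy is at most $n_F(B(\Lambda)+1/r)+1$. By (10) and $\sum_iq^i\le r$, the expected miss cost is at most
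$$n_Fr+Pn_F\left(\Lambda-B(\Lambda)+\frac1r+\frac{r^2}n\right).$$
Finally, $\mathbb E\,n_F=n(1+(J-1)/r)\le n(r+1)$. The expected offline cost is therefore at most
$$Pn(r+1)\left(\Lambda+\frac2r+\frac rP+\frac{r^2}n\right)+P.$$

Compare this with (9) and let $n\to\infty$, which removes any additive constant. Taking $r=\lceil\sqrt P\rceil$ for $P>1$ gives the last claim. ∎

Theorem 4.6, Corollary 4.8 and Theorem 5.2 together prove (1). In particular, $\rho(P)\to\rho^*$ as $P\to\infty$.

## 6 Results for whole objects

The policies of Sections 4.3 and 4.4 are deterministic and store fractions. We now round them.

**Lemma 6.1.** *Suppose that sizes are at most 1 and miss costs are at least 1 per unit of size. Let $0<\varepsilon\le1$. Under peak billing, every deterministic policy has a randomized whole-object version whose expected cost in each period is at most $1+\varepsilon$ times the original cost, plus $(P/\varepsilon)\ln(1+2P/\varepsilon)$.*

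*Proof.* Draw independent uniform variables $U_i\in(0,1)$, and store object $i$ exactly when $x_i>U_i$. The expected miss cost is unchanged.

Fix a period. Let $K$ and $m$ be the peak and the miss cost of the original policy, and let $\hat X$ be the rounded occupancy. Since $e^{\varepsilon w}-1\le\varepsilon(1+\varepsilon)w$ for $0\le w\le1$, independence gives $\mathbb E\,e^{\varepsilon\hat X}\le e^{\varepsilon(1+\varepsilon)K}$ at every time.

The quantity $e^{\varepsilon\hat X}$ rises only when a requested object $i$ is inserted. It then rises by at most $2\varepsilon w_ie^{\varepsilon\hat X_{-i}}$. Here $\hat X_{-i}$ is the occupancy of the other objects just after the request, which is independent of $U_i$. The expected total size inserted is at most $m$. Bounding the maximum by the initial value plus all increases, we get
$$\mathbb E\max e^{\varepsilon\hat X}\le(1+2\varepsilon m)\,e^{\varepsilon(1+\varepsilon)K}.$$

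By Jensen's inequality, the expected peak is at most $(1+\varepsilon)K+\varepsilon^{-1}\ln(1+2\varepsilon m)$. Multiply by $P$ and apply $\ln(1+y)\le\sigma y+\ln(1/\sigma)$, valid for $0<\sigma\le1$, with $\sigma=\varepsilon/(\varepsilon+2P)$. ∎

The additive term is the price of $\varepsilon^{-1}\ln(1+2P/\varepsilon)$ extra slots, regardless of the workload.

In *paging with purchasable slots* [2], pages have unit size, a fault costs 1, and a slot can be bought permanently at price $P$. Pages are loaded on demand, and each requested page must enter the cache.

**Theorem 6.2.** *For every integer $P\ge1$, paging with purchasable slots has a randomized $\rho^*$-competitive algorithm, with an additive constant depending only on $P$. For every $\rho<\rho^*$ and all sufficiently large $P$, it has no randomized $\rho$-competitive algorithm.*

*Proof.* A paging schedule is a whole-object schedule for a single period, at no greater cost. Conversely, a whole-object schedule gives a paging schedule at extra cost at most $P$: buy slots as the peak grows, and keep one more slot for the current page. Both conversions can be made online.

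The lower bound now follows from Theorem 5.2. For the upper bound, combine the single-period case of Theorem 4.6 with Lemma 6.1, choosing $\varepsilon$ so that $(1+\varepsilon)\rho_P\le\rho^*$. ∎

## 7 Related work

Continuous storage charges lead to rent-or-buy problems for individual objects [1, 5, 6, 7]. Gupta et al. [8] allow much more general charges, but these depend on the current cache contents rather than on a peak over time. Peserico [9] studies paging when the changing capacity is given as part of the input.

Carra et al. [4] consider cache provisioning with billing periods. They size the cache using an adaptive TTL, supported by a stochastic model and trace experiments. Our results give worst-case guarantees for a version of this problem in which capacity can be added during a period, at the full price for that period.

The closest worst-case work is that of Csirik et al. [2], which treats deterministic algorithms with permanent purchases, and also covers nonlinear prices. We know of no earlier randomized improvement on their ratio of 3.146. Capacity planning without cache contents has been studied for reserved instances [15] and start-up costs [16]. Theorem 4.7 connects problems of that kind to caching.

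Several of our tools are borrowed:

- The exponential profiles come from randomized ski rental [3].
- The virtual clock plays the role of the dual variable in Young's GreedyDual [10]. Bansal et al. [11] combined such a variable with exponential fractional eviction.
- Counting distinct objects in segments is a standard way to bound offline paging costs [12].
- Lemma 4.2(b) uses the path-exchange argument for Monge weights [13].
- The telescoping step in Lemma 4.4 is analogous to the be-the-leader inequality [14].

The new elements are the capacity rule built from $h_t(M)$, its joint optimization with the retention profile, the reduction for general tariffs, and the matching lower bound.

## 8 Conclusions

We have shown that a small competitive ratio does not require fine-grained elasticity. For partially cacheable objects under peak billing, the optimal ratio stays below 2.456 at every granularity. With miss costs proportional to size, it tends to $\rho^*\approx2.378$ as billing becomes coarse. The same constant is the exact randomized ratio of paging with purchasable slots, over all integer prices. Coarse billing does require decisions to be coordinated across objects, since every object-wise policy loses a factor of order $\sqrt{\Delta/R}$.

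We have not determined $\rho(P)$ at finite $P$, nor whether it can exceed $\rho^*$ over multiple periods. Provision on $M^{th}$ also keeps the request history of the current period, and its performance on real traces remains to be evaluated.
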